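\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tool}{\textsc{DLIA}$^2$}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{t_{\mathrm{refine}}}
\newcommand{\tm}{t_{\max}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\avg}{avg}

\title{A Short Proof of the Probabilistic Guarantees\\ for LIA Loop Invariant Automation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven tools infer loop invariants from sampled program states, and it is often hard to bound their chance of success. Kumar, Zhang, Tizpaz-Niari and Tan gave such a bound for \tool{}, which combines random sampling with simulated annealing. It applies to loops with at least two bounded integer variables, when the search space contains an invariant and the initial temperature meets a stated threshold. Their argument uses $\epsilon$-nets, L\"owner--John ellipsoids, lattice point estimates and a convergence theorem for annealing.

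We prove the same guarantee, for the same algorithm and under the same assumptions, without any of these results. The proof consists of a union bound, an explicit path between candidate invariants, and a Cauchy--Schwarz estimate along that path. It also removes the dimension factor from the bound on the number of rounds, and shows that the failure probability of an annealing run decays faster than any power of its length.
\end{abstract}

\section{Introduction.}

To verify a program with a loop one needs a loop invariant, and supplying it is the step that most resists automation. A data-driven tool proceeds in rounds. It fits a candidate formula to sample states, submits the candidate to an SMT solver, and collects more data if the solver rejects it. A guarantee for such a tool has to bound both the number of rounds and the chance that the fitting step fails.

Kumar et al.~\cite{KZTT} do this for their tool \tool{}, which seeks invariants in Linear Integer Arithmetic (LIA) over a finite box of states. Their main result is Theorem~5.8 of that paper. It says that \tool{} stops within $T$ rounds with probability at least $\delta_0^3$, and finds an invariant with probability at least $\delta_0^3p_0^T$. Here $T$ is logarithmic in the number of states, $\delta_0$ is a sampling confidence, and $1-p_0$ decays like a small power of the annealing budget. The result needs $n\ge2$ variables, an invariant in the search space, and a large enough initial temperature and budget. Section~\ref{sec:problem} gives the exact conditions.

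We give a short, self-contained proof of this theorem. Our contributions are the following.
\begin{itemize}
\item We obtain the round bound from one union bound. By round $T$ the prescribed sample is, with probability at least $\delta_0$, the whole of each sampled region, so no geometry is needed.
\item We exhibit a path from any candidate to a true invariant in the search space, along which the cost exceeds its starting value by less than the prescribed initial temperature. This replaces the estimates of four separate parameters of the search space.
\item We bound directly the probability that annealing has never visited a solution. Since the search stops at its first solution, convergence of the chain plays no role.
\end{itemize}
The complete proof is in Appendix~\ref{app:proofs}. Its only outside tool beyond elementary inequalities is the spectral theorem for symmetric matrices.

\section{Related Work.}

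Earlier work bears on the two halves of the argument separately.

\medskip\noindent\textbf{Invariant Learning.}
Learning from positive, negative and implication examples is due to Garg et al.~\cite{ICE}, and Sharma and Aiken~\cite{SA} searched for invariants by a Metropolis walk. L\"oding et al.~\cite{LMN} give general convergence criteria for such learners, finiteness of the hypothesis space among them. Feldman et al.~\cite{FISS} study their round complexity. The algorithm and the theorem considered here are those of Kumar et al.~\cite{KZTT}, whose sample sizes come from the $\epsilon$-net theorem of Haussler and Welzl~\cite{HW}. We know of no other proof of their theorem. Our sampling estimate is the classical coupon collector bound.

\medskip\noindent\textbf{Simulated Annealing.}
Kumar et al.\ rely on the finite-time convergence theorem of Mitra et al.~\cite{MRS}. Hajek~\cite{Hajek} showed that the depth of the local minima determines which logarithmic schedules converge. Gelfand and Mitter~\cite{GM} bounded the probability of visiting an optimum at least once. Holley and Stroock~\cite{HS} estimated spectral gaps by applying Cauchy--Schwarz along paths of low elevation. Lemma~\ref{lem:hit} is their method applied to a chain that is stopped on success, and we claim no novelty for the method. What is specific to \tool{} is the path in Lemma~\ref{lem:path}.

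\section{Preliminaries.}\label{sec:prelim}

This section recalls the algorithm of~\cite{KZTT}. We write $z^+=\max(z,0)$.

\subsection{Bounded CHC Systems and Datasets.}

The states form a finite box $\D\subset\mathbb Z^n$ of radius $\rho>0$. A loop has a precondition $P$, a guard $B$, a transition relation and a postcondition $Q$. The three \emph{regions} $X_P$, $X_B$ and $X_{\neg Q}$ are the subsets of $\D$ on which $P$, $B$ and $\neg Q$ hold, and
\[
N=\max\bigl(|X_P|,|X_B|,|X_{\neg Q}|\bigr).
\]
A \emph{step} is a pair $(x,y)\in X_B\times\D$ in the transition relation. A formula $I$ is an \emph{invariant} if it satisfies three Constrained Horn Clauses (CHC): it is true on $X_P$, it is false on $X_{\neg Q}$, and $I(x)$ implies $I(y)$ for every step $(x,y)$.

A \emph{dataset} $S$ consists of sets $S_+\subseteq X_P$ and $S_-\subseteq X_{\neg Q}$, together with a set $S_\to$ of pairs $(x,y)$ joined by one or more steps. A formula is \emph{consistent} with $S$ if it satisfies the three clauses on $S_+$, $S_-$ and $S_\to$. An invariant is consistent with every dataset.

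\subsection{Sampling.}

Fix $\epsilon_0,\delta_0\in(0,1)$ and an integer $\tr\ge1$. Put $v=n(n+3)/2$ and $\phi_v(M)=\sum_{i=0}^v\binom Mi$. At \emph{level} $j\ge0$ the algorithm sets $\epsilon=\epsilon_02^{-j}$ and takes the least integer $m\ge0$ with
\begin{equation}\label{eq:m}
2\phi_v(2m)\,2^{-\epsilon m/2}\le1-\delta_0 .
\end{equation}
It makes $m$ independent uniform draws from each nonempty region. Draws from $X_P$ enter $S_+$, and draws from $X_{\neg Q}$ enter $S_-$. For each draw from $X_B$, all steps leaving it enter $S_\to$.

Round $i=1,2,\dots$ uses the sample of level $\lfloor(i-1)/\tr\rfloor$, together with the counterexamples collected so far. It runs the search described below, and the algorithm stops with failure if no consistent candidate is found. Otherwise an SMT solver checks the candidate. An invariant is returned, and any other candidate yields counterexamples for later rounds. As in~\cite{KZTT}, any cap on the number of rounds is taken to allow the rounds that the guarantee counts.

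\subsection{Search Space and Cost.}

Fix positive integers $c,d,k$. The space $\X(k)$ consists of the integer arrays $(w_{ij},b_{ij})$ describing the formulas
\[
\bigvee_{i=1}^d\bigwedge_{j=1}^c\,(w_{ij}\cdot x\le b_{ij}),
\qquad 0<\|w_{ij}\|_\infty\le k,\quad |b_{ij}|\le k\sqrt n\,\rho .
\]
Two candidates are neighbors if they differ by $1$ in a single coefficient or constant.\footnote{The neighborhood definition in~\cite{KZTT} can also be read as letting several coefficients of one predicate change at once. Our proof works for any symmetric relation that contains the single changes.}

The \emph{violation} of a predicate $p=(w,b)$ at $x$ is $\nu(p,x)=(w\cdot x-b)^+/\|w\|_2$, and the negation of $p$ is $(-w,-b-1)$. For a formula in disjunctive normal form (DNF), $\nu$ is the minimum over its cubes of the mean violation in the cube. The formula $\neg I$ is put in DNF by distributivity. For parameters $\alpha>1$ and $\beta\ge1$, let
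\[
F(z)=\begin{cases}z/\beta,&0\le z\le\alpha,\\[2pt]
\alpha/\beta-1+2/(1+e^{-2(z-\alpha)/\beta}),&z>\alpha.\end{cases}
\]
Then $F(0)=0$, $0<F'\le1/\beta$ and $F\le(\alpha+\beta)/\beta$. The cost of $I$ on $S$ is
\[
\cost(I)=\frac13\Bigl(\avg_{x\in S_+}F(\nu(I,x))
+\avg_{(x,y)\in S_\to}F\bigl(\min\{\nu(\neg I,x),\nu(I,y)\}\bigr)
+\avg_{x\in S_-}F(\nu(\neg I,x))\Bigr),
\]
where an empty average is $0$. The cost vanishes exactly when $I$ is consistent with $S$. We also put
\[
\kappa(S)=\frac13\Bigl(\avg_{S_+}\|x\|_\infty+\avg_{S_\to}\max\{\|x\|_\infty,\|y\|_\infty\}+\avg_{S_-}\|x\|_\infty\Bigr),
\qquad \lambda(S)=\avg_{S_\to}\|x-y\|_2 .
\]

\subsection{Simulated Annealing.}

A run starts at an element of $\X(k)$ with an initial temperature $T_0$. Both may depend on the past. At each time $t=1,\dots,\tm$, the run returns its current candidate $I$ if $\cost(I)=0$. Otherwise it proposes a uniformly random neighbor $J$, and moves there with probability
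\[
(1+t)^{-(\cost(J)-\cost(I))^+/T_0}.
\]
This is the Metropolis rule at temperature $T_0/\ln(1+t)$. Each round starts one run for every $k$ in a list $\mathit{kList}$, and its search succeeds if any of these runs does.

\section{Problem Statement: The Overall Guarantee.}\label{sec:problem}

Theorem~5.8 of~\cite{KZTT} is expressed through the quantities
\[
T=\tr\log_2\Bigl(\epsilon_0\,n^n\,\frac{1+C/n^{2-2/(n+1)}}{1-C}\,N\Bigr),
\qquad
p_0=1-\frac{A}{\lfloor\tm/R\rfloor^{\eta}},
\]
where $R=cd(k\sqrt n\rho+kn+1)$. The constant $C$ comes from a lattice point estimate, and $A$ is an unspecified constant depending on the search space. The exponent $\eta$, written $\exp$ there, is the minimum of $(cd(2n+2))^{-kcd\sqrt n(\rho+\sqrt n)}$ and a second positive number. Thus $0<\eta\le1$, and we treat every such $\eta$. A negative $p_0$ is read as $0$.

\medskip\noindent\textit{Assumptions.}
\begin{enumerate}
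\item[(A1)] $n\ge2$, $0<C<1$ and $T\ge1$.
\item[(A2)] For some $k\in\mathit{kList}$, the space $\X(k)$ contains an invariant $I^*$.
\item[(A3)] $\tm\ge R$, and the run for this $k$ on a dataset $S$ uses
\[
T_0\ge\Bigl(\frac{d(\rho+\sqrt n)}{\beta}+\frac{d}{\beta k\sqrt n}\Bigr)(1+\kappa(S))+\frac{R}{3\beta}\,\lambda(S).
\]
\end{enumerate}
All three belong to the original result. Assumption (A2) is its stated hypothesis. Assumption (A3) is the hypothesis of Theorem~5.7 of~\cite{KZTT}, which the original proof applies in every round. Assumption (A1) makes the formula for $T$ meaningful: $C$ is defined there only for $n\ge2$, the logarithm requires $C<1$, and no execution ends before its first round.

\section{Methodology.}

We first illustrate the argument, then treat the two loops of the algorithm, and finally combine them. All statements in this section are proved in Appendix~\ref{app:proofs}.

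\subsection{Overview on a Toy Example.}

The running example of~\cite{KZTT} starts at $x=y=1$, repeats $(x,y)\mapsto(x+y,x+y)$, and asserts $y\ge1$. One invariant is $(-x\le-1)\wedge(-y\le-1)$. The search can reach it from a poor candidate in three stages:
\begin{align*}
(x\le7)\wedge(x+y\le-3)
&\ \leadsto\ (x\le0)\wedge(x+y\le0)\\
&\ \leadsto\ (-x\le0)\wedge(-y\le0)\\
&\ \leadsto\ (-x\le-1)\wedge(-y\le-1).
\end{align*}
The boundary lines are turned only while they pass through the origin. The distance from a data point to such a line is at most the norm of the point, whatever the direction of the line. The cost therefore stays under control throughout, and annealing finds a consistent candidate. Once the sample contains every state of the three regions, any consistent candidate is an invariant.

\subsection{Datapoint Sampling Loop.}

Let $j_*$ be the least integer $j\ge0$ with $\epsilon_02^{-j}N\le2$. The first round that uses this level is
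\[
T_*=j_*\tr+1 .
\]

\begin{lemma}\label{lem:cover}
With probability at least $\delta_0$, the draws of level $j_*$ exhaust all three regions. On this event every candidate consistent with the dataset of round $T_*$ is an invariant, so \tool{} stops within $T_*$ rounds.
\end{lemma}

\subsection{Simulated Annealing Loop.}

The three stages of the example are available for any pair of candidates.

\begin{lemma}\label{lem:path}
Let $n\ge2$, let $S$ be a dataset, and let $I^*\in\X(k)$ have cost $0$. Every $I\in\X(k)$ is joined to $I^*$ by a path of neighbors on which the cost is at most $\cost(I)+\sqrt n\,(1+\kappa(S))/\beta$.
\end{lemma}

The next lemma turns such paths into a bound on the time of the first success.

\begin{lemma}\label{lem:hit}
Consider a graph with $V$ vertices, none isolated, a function $u$ from its vertices to $[0,h]$, and a number $\theta\ge0$. Suppose that every vertex $x$ is joined to $Z=\{u=0\}$ by a path on which $u\le u(x)+\theta$. At time $t=1,2,\dots$, let a walk at $x$ propose a uniform neighbor $y$ and accept it with probability $(1+t)^{-(u(y)-u(x))^+}$. From any start, the probability that the walk avoids $Z$ at all times $0,\dots,s$ is at most
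\[
V(1+s)^{h/2}\exp\Bigl(-\frac{s}{V^3(1+s)^{\theta}}\Bigr).
\]
\end{lemma}

For \tool{} the relevant values and the resulting failure bound are
\begin{equation}\label{eq:q}
V=|\X(k)|,\qquad
\theta=\frac{\sqrt n}{d(\rho+\sqrt n)},\qquad
q(t)=\min\Bigl\{1,\ Vt^{(\alpha+\beta)/2}\exp\Bigl(-\frac{t-1}{V^3t^{\theta}}\Bigr)\Bigr\}.
\end{equation}
Since $\theta<1$, the function $q$ decays faster than any power of $t$. It does not depend on the dataset.

\subsection{Putting It All Together.}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}.
\begin{enumerate}
\item[(a)] With probability at least $\delta_0$, \tool{} stops within $T_*$ rounds. With probability at least $\delta_0(1-q(\tm))^{T_*}$, it returns an invariant within $T_*$ rounds.
\item[(b)] \textup{(Kumar et al.~\cite[Theorem 5.8]{KZTT}.)} With probability at least $\delta_0^3$, \tool{} stops within $T$ rounds, and it finds an invariant with probability at least $\delta_0^3p_0^T$. The constant in $p_0$ can be taken to be $A=\sup_{t\ge1}tq(t)<\infty$, which depends only on $n,c,d,k,\rho,\alpha,\beta$.
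\end{enumerate}
\end{theorem}

\section{Comparative Analysis.}

\subsection{Comparison with the Original Proof.}

\noindent\textbf{Sampling.}
The proof in~\cite{KZTT} splits the counterexamples into polytopes and inscribes a L\"owner--John ellipsoid in each. It then applies the $\epsilon$-net theorem with the VC dimension of ellipsoids, and passes between volumes and lattice counts by Landau's estimate. That last step uses a single $C<1$ for all the ellipsoids, which cannot hold for an ellipsoid containing no lattice point. Lemma~\ref{lem:cover} avoids the whole chain.

The original route also gives a count of the counterexamples left in intermediate rounds~\cite[Theorem~5.4]{KZTT}. This count is not part of the overall guarantee, and our proof does not use it. So that it is not lost, we derive it separately in Appendix~\ref{app:count}.

\medskip\noindent\textbf{Annealing.}
To invoke~\cite{MRS}, the original proof estimates the radius of the search graph, the least proposal probability, the largest one-step change in cost, and the least positive cost. The third estimate bounds $1/\|w\|_2$ above by $1/(k\sqrt n)$, although $\|w\|_2\le k\sqrt n$ gives the reverse inequality. Lemmas~\ref{lem:path} and~\ref{lem:hit} use none of these estimates, and they show that the threshold in (A3) suffices nonetheless.

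\subsection{Limitations and Discussions.}

The theorem bounds rounds and does not make the running time logarithmic: level $j_*$ already requires more than $N$ draws. Since $V$ is large, $q(\tm)$ is small only for very large budgets. The implementation in~\cite{KZTT} chooses $T_0$ by a heuristic that need not satisfy (A3), and neither analysis covers that choice. Finally, Lemma~\ref{lem:path} does need $n\ge2$. With one variable a coefficient can never change sign, so the search graph is disconnected.

\section{Conclusion and Future Works.}

Under (A1)--(A3), the guarantee for \tool{} follows from two facts: the sample eventually exhausts the regions, and the cost barriers are lower than the initial temperature. It would be interesting to find classes of loops for which logarithmically many rounds suffice with samples much smaller than the regions, or for which the annealing budget can be much smaller than $V$.

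\appendix

\section{Proofs for Lemmas and Theorems.}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
At level $j_*$ we have $N\le2/\epsilon$, and \eqref{eq:m} forces $2/\epsilon<m$. A given point of a region is missed by the draws from that region with probability at most $(1-1/N)^m\le e^{-\epsilon m/2}$. Since $\phi_v(2m)\ge2m$, the probability that some point is missed is at most
\[
3Ne^{-\epsilon m/2}\le3m\,2^{-\epsilon m/2}\le2\phi_v(2m)\,2^{-\epsilon m/2}\le1-\delta_0 .
\]
If no point is missed, the dataset of round $T_*$ contains $X_P$, $X_{\neg Q}$ and every step. Consistency with it then implies all three clauses. So that round, if it is reached, either fails or returns an invariant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
First move each constant of $I$ monotonically to $0$. Next change the coefficient vectors into those of $I^*$. Last, move each constant monotonically to its value in $I^*$. The middle stage is possible because $n\ge2$. Indeed, every allowed vector is connected to $(1,\dots,1)$: hold one nonzero coordinate fixed while moving the others to $1$, and then move that coordinate to $1$.

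Call $J$ a \emph{reduction} of $I$ if, in each position, its predicate $p'$ is related to the predicate $p=(w,b)$ of $I$ in one of two ways:
\begin{enumerate}
\item[(i)] $p'=(w',0)$ for some allowed $w'$;
\item[(ii)] $p'=(w,b')$ with $b'$ between $0$ and $b$.
\end{enumerate}
In case (i), both $\nu(p',x)$ and $\nu(\neg p',x)$ are at most $\|x\|_2+1$, because $\|w'\|_2\ge1$. In case (ii), each of the two is monotone in $b'$, so it is at most the larger of its values at $b'=b$ and $b'=0$. Hence replacing $p$ by $p'$ raises the violation at $x$ of the predicate, and of its negation, by at most
\[
\|x\|_2+1\le\sqrt n\,(1+\|x\|_\infty).
\]
Means and minima preserve such an additive bound, and $F$ is increasing and $1/\beta$-Lipschitz. Averaging over the dataset gives
\[
\cost(J)\le\cost(I)+\sqrt n\,(1+\kappa(S))/\beta .
\]
The candidates in the first two stages are reductions of $I$. Those in the last stage are reductions of $I^*$, so they satisfy the same bound with $\cost(I^*)=0$ in place of $\cost(I)$.
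\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
We may assume that $s\ge1$ and that the start $x_0$ lies outside $Z$. Let $K_t$ be the transition matrix at time $t$ with the rows and columns of $Z$ deleted. The probability in question is $(K_1\cdots K_s\mathbf 1)(x_0)$.

Give the vertices and edges the weights
\[
\pi_t(x)=\deg(x)\,(1+t)^{h-u(x)},\qquad a_t(xy)=(1+t)^{h-\max\{u(x),u(y)\}},
\]
and note that $1\le\pi_1\le\pi_2\le\cdots$. The walk moves from $x$ to a neighbor $y$ with probability $a_t(xy)/\pi_t(x)$. Therefore $K_t$ is self-adjoint for $\langle f,g\rangle_{\pi_t}=\sum_{x\notin Z}\pi_t(x)f(x)g(x)$. Moreover, for $f$ extended by $0$ on $Z$,
\[
E:=\|f\|_{\pi_t}^2-\langle f,K_tf\rangle_{\pi_t}=\sum_{\text{edges }xy}a_t(xy)\,(f(x)-f(y))^2 .
\]

Fix $x\notin Z$ and take a simple path from $x$ to $Z$ as in the hypothesis. It has fewer than $V$ edges, each of weight at least $(1+t)^{h-u(x)-\theta}\ge\pi_t(x)/(V(1+t)^\theta)$. The differences of $f$ along it sum to $f(x)$, so Cauchy--Schwarz gives $\pi_t(x)f(x)^2\le V^2(1+t)^\theta E$. Summing over $x$, we obtain for every $t\le s$
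\[
\langle f,K_tf\rangle_{\pi_t}\le(1-\gamma)\|f\|_{\pi_t}^2,\qquad\gamma=V^{-3}(1+s)^{-\theta}.
\]
The entries of $K_t$ are nonnegative, so $|\langle f,K_tf\rangle_{\pi_t}|\le\langle|f|,K_t|f|\rangle_{\pi_t}$. By the spectral theorem, $\|K_tf\|_{\pi_t}\le(1-\gamma)\|f\|_{\pi_t}$. Since the weights are at least $1$ and do not decrease with $t$, these bounds chain:
\[
(K_1\cdots K_s\mathbf 1)(x_0)\le\|K_1\cdots K_s\mathbf 1\|_{\pi_1}\le(1-\gamma)^s\|\mathbf 1\|_{\pi_s}\le e^{-\gamma s}\,V(1+s)^{h/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The first claim is Lemma~\ref{lem:cover}. For the second, consider the run on $\X(k)$ for any dataset $S$ and any start. The invariant $I^*$ has cost $0$, and (A3) gives
\[
\beta T_0\ge d(\rho+\sqrt n)(1+\kappa(S))\ge1 .
\]
So $u=\cost/T_0$ takes values in $[0,\alpha+\beta]$. By Lemma~\ref{lem:path}, it satisfies the path hypothesis of Lemma~\ref{lem:hit} with $\theta$ as in~\eqref{eq:q}. The run tests its candidate after $0,1,\dots,\tm-1$ proposals, and hence fails with probability at most $q(\tm)$.

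Now make the draws of all levels in advance; they are independent of the random choices in the searches. Given these draws and the history of the execution, the search in any round fails with probability at most $q(\tm)$. Thus, given the draws, the probability that no search fails during the first $T_*$ rounds is at least $(1-q(\tm))^{T_*}$. If the event of Lemma~\ref{lem:cover} also holds, an invariant is returned by round $T_*$.

(b) If $j_*=0$, then $T_*=1\le T$. Otherwise minimality gives $2^{j_*}<\epsilon_0N$. The factor multiplying $\epsilon_0N$ in the definition of $T$ exceeds $2$, so
\[
T_*\le\tr(j_*+1)\le\tr\log_2(2\epsilon_0N)\le T .
\]
The constant $A=\sup_{t\ge1}tq(t)$ is finite because $\theta<1$. As $1\le\lfloor\tm/R\rfloor\le\tm$ and $\eta\le1$, we have
\[
q(\tm)\le A/\tm\le A/\lfloor\tm/R\rfloor^\eta .
\]
Hence $1-q(\tm)\ge p_0$. Together with $T_*\le T$ and $\delta_0\ge\delta_0^3$, this shows that (a) implies (b).
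\end{proof}

\section{Supplementary Result: Counterexamples in Intermediate Rounds.}\label{app:count}

Nothing above depends on this appendix. A \emph{counterexample} to $I$ is a state or a step at which one of the three clauses fails. We recover the count in~\cite[Theorem~5.4]{KZTT}, expressed through the parameter $\epsilon$ of the sample in use, and without the factor involving $C$.

Here we need the syntactic assumptions of~\cite{KZTT}. Let $P$, $B$ and $Q$ be DNFs of linear inequalities with $d_P$, $d_B$ and $d_Q$ cubes, where each cube of $Q$ has $c_Q$ predicates. Let $B$ be partitioned into $d_T$ blocks, each a DNF with $d_{B_T}$ cubes. On each block, let the transition relation be a choice among at most $r_T$ affine maps with integer coefficients.

\begin{proposition}
Let $n\ge2$ and fix a level, with parameter $\epsilon$. Under these assumptions, with probability at least $\delta_0^3$, every candidate consistent with the sample of that level has at most
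\[
\epsilon n^n\bigl(c^dd_P|X_P|+c^dd\,d_Bd_Tr_Td_{B_T}|X_B|+c_Q^{d_Q}d\,|X_{\neg Q}|\bigr)
\]
counterexamples.
\end{proposition}

The proof combines three known devices: a simplex of maximal volume (see~\cite{LZ}), pigeonholing by residue class (see~\cite[Lemma~3.3]{CL}), and double sampling~\cite{HW}. It quotes two facts. Halfspaces cut out at most $2\phi_n(M-1)$ subsets of any $M$ points in $\mathbb R^n$~\cite{Cover}. A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$~\cite{KB}. Simplices may have any dimension up to $n$.

\begin{proof}
\emph{Step 1: every finite nonempty $Y\subset\mathbb Z^n$ contains the vertices of a simplex with at least $|Y|/n^n$ lattice points.}
Choose $Y'\subseteq Y$ within one residue class modulo $n$, with $|Y'|\ge|Y|/n^n$. Let $z_0,\dots,z_a\in Y'$ span a simplex of maximal volume in the affine hull of $Y'$. Every $x\in Y'$ has barycentric coordinates at most $1$, since otherwise exchanging a vertex for $x$ would increase the volume. Put $z_i=z_0$ for $a<i\le n$. The injective map
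\[
x\mapsto(z_0+\dots+z_n-x)/n
\]
sends $Y'$ to lattice points with nonnegative barycentric coordinates, as required.

\emph{Step 2: if $\epsilon<n^{-n}$, then with probability at least $\delta_0$ the $m$ draws from a nonempty region $X$ meet every simplex containing at least $\epsilon|X|$ points of $X$.}
Put $M=2m$ and $y=M/v$. We have $2\phi_n(M-1)\le2M^{n-2}\phi_2(M-1)\le M^n$. On a finite set, a simplex agrees with an intersection of $n+1$ halfspaces, after a slight thickening if necessary. So simplices cut out at most $M^{n(n+1)}$ subsets of $M$ points.

By \eqref{eq:m}, $\epsilon M/4>\log_2\phi_v(M)$. This forces $M\ge v$, so $\phi_v(M)\ge\max\{2^v,y^v\}$. The first of these bounds gives $y>4/\epsilon>4$, and the second then gives $y>8/\epsilon>8n^n$. Also
\[
v^{n+1}=n^{2n}\,\frac{n(n+3)}{2^{n+1}}\Bigl(1+\frac3n\Bigr)^n\le\frac54e^3n^{2n}<y^2 .
\]
Consequently $M^{n(n+1)}=(yv)^{n(n+1)}\le y^{n(n+3)}\le\phi_v(M)^2$.

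If the draws miss a simplex containing at least $\epsilon|X|$ points of $X$, then $m$ further draws hit it at least $\ell=\lfloor\epsilon m\rfloor$ times with probability at least $1/2$. Condition on all $2m$ draws up to their order. A fixed set of at least $\ell$ of them falls entirely in the second half with probability at most $2^{-\ell}$. So the probability of missing such a simplex is at most
\[
2\phi_v(M)^2\,2^{-\ell}\le\bigl(2\phi_v(M)\,2^{-\epsilon m/2}\bigr)^2\le1-\delta_0 .
\]

\emph{Step 3: counting.}
Call $Y\subseteq X$ a \emph{gap} if it contains no draw from $X$ and is the set of all lattice points of some convex set. For a nonempty gap $Y$, all lattice points of the simplex from Step~1 lie in $Y$. So by Step~2, with probability at least $\delta_0$, every gap has at most $\epsilon n^n|X|$ points. This is trivially true when $\epsilon\ge n^{-n}$. By independence, it holds in all three regions with probability at least $\delta_0^3$.

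Let $I$ be consistent with the sample. The formulas $\neg I$ and $\neg Q$ are DNFs with $c^d$ and $c_Q^{d_Q}$ cubes. Hence the states satisfying $P\wedge\neg I$ form a union of $c^dd_P$ gaps of $X_P$, and those satisfying $I\wedge\neg Q$ form a union of $c_Q^{d_Q}d$ gaps of $X_{\neg Q}$.

For the steps, choose a cube of $I$, a cube of $B$, a block and one of its cubes, an affine map $g$ of that block, and a cube of $\neg I$. There are at most $c^dd\,d_Bd_Tr_Td_{B_T}$ choices. The states $x$ in the first three cubes for which $g(x)$ lies in $\D$ and in the last cube form a gap of $X_B$. Every violated step equals $(x,g(x))$ for some such choice and some $x$ in its gap. Adding the three counts proves the proposition.
\end{proof}

\end{document}
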